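# OSI: Shortest Valid Confidence Intervals from Source-Conditioned LLM Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled texts are scarce, LLM rewrites of those texts can sharpen a confidence interval for the mean outcome. The main theorem for Model-assisted Semantic Inference (MaSI) establishes the validity of one such interval. It requires a consistent outcome model, a density-ratio fit with no first-order effect, and a vanishing cross-covariance, and the interval may still be longer than the classical one. We introduce Optimal Semantic Inference (OSI), which needs none of these three conditions. Under a finite-dimensional calibration model, its interval is asymptotically the shortest one with locally uniform coverage. We determine the optimal variance for every generation budget. The matching lower bound covers all adaptive strategies, including those that choose among prompts, query arbitrary texts, or rewrite earlier rewrites. For fixed coordinates, we also characterize exactly when generated text helps. In a family of examples satisfying the three conditions, with $m$ generations per source, MaSI has variance of order $1$. OSI has variance of order $1/m$ on the same data, and of order $1/m^2$ when it allocates the same budget itself.

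**Keywords:** semiparametric efficiency; adaptive generation; density-ratio calibration; prediction-powered inference

## 1 Introduction

Studies in social measurement and content analysis often estimate a population mean from a few hundred labeled texts. Further real texts may be unavailable, while LLM variations of the observed ones are cheap. We ask how short a valid confidence interval can be made with such variations, and how a generation budget should be spent.

Prediction-powered inference draws its gain from real unlabeled data (Angelopoulos et al., 2023). Augmentation that uses only the observed sample adds no information (Dale et al., 2026; Petit et al., 2026). A gain therefore needs a structural link between the generator and the population, such as invariance (Chen et al., 2020).

In MaSI (Anonymous, 2027), the link is a density ratio between real and generated text in learned content coordinates. Its Theorem 4 gives Wald coverage with variance $\sigma_P^2+\sigma_Q^2$, assuming the three conditions above, bounded overlap, and local conditions on a constrained optimizer. The condition on the ratio fit is restrictive. If a log-linear ratio model has a free intercept, the sufficient condition in that paper's Corollary D.1 forces the target mean to be zero. The paper proves no optimality result, and it leaves covariance-robust intervals and adaptive generation to future work.

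Two lines of work come closest to our question. The first treats efficient estimation from an i.i.d. sample under moment restrictions (Chamberlain, 1987; Carrasco & Florens, 2000), known marginals (Bickel et al., 1991), or equal marginals (Peng & Schick, 2005). The last corresponds to one rewrite per source with no distribution shift. The second treats data collection. Armstrong (2026) and Li & Simchi-Levi (2026) give efficiency bounds for sequential treatment assignment. Gupta et al. (2024) select among data sources online, and Shan et al. (2026) optimize a covariate-based rule for requesting AI labels in a real unlabeled pool. Our problem has no pool, its generator can be called repeatedly at any input, and infinitely many restrictions tie the unknown generator to the unknown population.

OSI combines known devices: Markov-kernel and kernel-based control variates (Dellaportas & Kontoyiannis, 2012; Oates et al., 2017), orthogonal moments (Chernozhukov et al., 2018), and Neyman allocation learned on a pilot (Neyman, 1934; Hahn et al., 2011). The lower bound uses Armstrong's device of supplementing an experiment with Gaussian observations. The new difficulty is that an optimal correction need not exist, while the least favorable perturbation must be hard to detect at every input a strategy might query. We obtain that perturbation by duality in a mixed $L_1(L_2)$ norm.

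The paper makes three contributions. First, we prove locally uniform coverage without an outcome model, a ratio-tangent condition, covariance control, or bounded overlap. Second, we prove that no adaptive strategy with the same budget yields an asymptotically shorter valid interval. Third, we determine when generated text has value and show that the improvement over MaSI can be arbitrarily large.

## 2 Problem Setup

We observe $n$ i.i.d. copies of $(X,Y)\sim P$, where $X$ lies in a standard Borel space $\mathcal X$ and $\mathbb EY^2<\infty$. The target is $\mu=\mathbb EY$. There are $A$ prompts. A *call* $(x,a)$ returns a fresh draw from an unknown Markov kernel $K_a(x,\cdot)$ with values in a standard Borel space. The output may be one text or a block of dependent texts. We write $G_a$ for the output of a call $(X,a)$.

**Designs.** The *uniform design* calls every prompt once on every source. This is MaSI's design, with $A=1$ if its $m$ style texts and $m$ evaluation texts form one block, and $A=2m$ if they come from separate calls.

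A *strategy with budget $b$* makes at most $bn$ calls. It may choose each pair $(x,a)$, with $x\in\mathcal X$ arbitrary, from the labeled sample, the earlier outputs, and independent randomization. Budget $b=\infty$ permits any finite number of calls. The uniform design has budget $A$.

**Calibration.** Let $\Psi_a(\theta;x,G)$, for $\theta\in\mathbb R^p$, be known maps into a separable Hilbert space $\mathcal H$. Put $M(\theta)=\sum_a\mathbb E\Psi_a(\theta;X,G_a)$.

**Assumption A (smooth calibration).** There is $\theta_0$ with $M(\theta_0)=0$. On a ball around $\theta_0$, each $\Psi_a$ is twice continuously differentiable in $\theta$. There the map and its first two derivatives have norms at most $F_a(x,G)$, where $\mathbb EF_a(X,G_a)^4<\infty$.

**Assumption B (preliminary estimate).** From $k$ sources under the uniform design, one can compute $\widehat\theta$ with $\|\widehat\theta-\theta_0\|=O_p(k^{-1/4-\epsilon_0})$ for some $\epsilon_0>0$.

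To express MaSI's calibration in this form, let $z_\theta:\mathcal X\to\mathbb R^d$ give the coordinates, let $w_\theta$ be the ratio model, and let $\widetilde X_1,\dots,\widetilde X_m$ be the evaluation texts. Define

$$D_\theta g=g\{z_\theta(X)\}-\frac1m\sum_{c=1}^m w_\theta(\widetilde X_c)\,g\{z_\theta(\widetilde X_c)\}.\tag{1}$$

If $w_{\theta_0}$ is the ratio of the real coordinate law $P_Z$ to the generated coordinate law $Q_Z$, then $\mathbb ED_{\theta_0}g=0$ for all bounded $g$. Let $\mathcal H_0$ be the reproducing kernel Hilbert space of a Gaussian kernel on $\mathbb R^d$. For $g\in\mathcal H_0$, the reproducing property gives $D_\theta g=\sum_a\langle g,\Psi_a\rangle$, with each text's term assigned to the call that produced it. We use two versions of this model.

- **(F) Fixed coordinates.** The map $z$ is given and $w_\theta=\exp\{\theta^\top\phi(z)\}$ for known features $\phi$. The case $p=0$ means $w\equiv1$.
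- **(L) Learned coordinates.** Let $\psi$ be the encoder, and let $\Delta U_c$ be the embedding difference between a source and its $c$th style text. Take $\theta=(\Sigma,\gamma_0,\gamma_1)$, $z_\theta=\Pi(\Sigma)\psi$, and $w_\theta=\exp(\gamma_0+\gamma_1^\top z_\theta)$. Here $\Pi(\Sigma)$ is the bottom-$r$ eigenprojector of the symmetric matrix $\Sigma$. Append the restriction $\mathbb E(m^{-1}\sum_c\Delta U_c\Delta U_c^\top-\Sigma)=0$. Its solution $\Sigma_\Delta$ gives MaSI's center $\Pi^\dagger=\Pi(\Sigma_\Delta)$.

Proposition A.1 verifies Assumptions A and B from primitive conditions. In (L), the ratio model needs to be correct only at $\Pi^\dagger$.

**Validity.** Let $\mathcal N_n(R)$ consist of the pairs $(P',K')$ such that:

1. $dP'/dP\le2$, and $dK_a'(x,\cdot)/dK_a(x,\cdot)\le2$ for all $x,a$;
2. $\chi^2(P',P)\le R/n$, and $\mathbb E_P\chi^2\{K'_a(X,\cdot),K_a(X,\cdot)\}\le R/n$ for all $a$;
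3. $\|M'(\theta')\|\le n^{-2/3}$ for some $\theta'$ with $\|\theta'-\theta_0\|^2\le R/n$, where $M'$ is computed under $(P',K')$.

This set contains $(P,K)$. An interval sequence is *locally honest* if, for every $R$, its worst-case coverage over $\mathcal N_n(R)$ has lower limit at least $1-\alpha$.

## 3 OSI: Orthogonal Correction and Allocated Generation

### 3.1 Learning the Correction and the Allocation

Fix refining finite partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the $\sigma$-field of $\mathcal X$, with $|\mathcal P_j|\le j$. Set $L=\lceil\log n\rceil$. The first $n_0=\lceil n/L\rceil$ sources form a pilot, whose empirical mean is denoted by $\widehat{\mathbb E}$.

Call every prompt twice on each pilot source, obtaining $G_a^{(1)}$ and $G_a^{(2)}$. Compute $\widehat\theta$ from the first calls, and define

$$\widehat\xi_a^{(j)}=\langle\beta,\Psi_a(\widehat\theta;X,G_a^{(j)})\rangle,\qquad \widehat J\beta=\sum_a\widehat{\mathbb E}\,\nabla_\theta\langle\beta,\Psi_a(\widehat\theta;X,G_a^{(1)})\rangle .$$

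A *rule* $\omega=(\beta,f,\pi)$ consists of a correction $\beta\in\mathcal H$, centering functions $f_a$, and call intensities $\pi_a$. Let $\mathcal R_n$ contain the rules with $\|\beta\|\le L$, $|f_a|\le L$, and $1/L\le\pi_a\le L$, where $f_a$ and $\pi_a$ are constant on the cells of $\mathcal P_L$. Choose $\widehat\omega\in\mathcal R_n$ measurably to minimize, within $1/n$,

$$\widehat W(\omega)=\widehat{\mathrm{Cov}}\Big(Y-\sum_a\widehat\xi_a^{(1)},\,Y-\sum_a\widehat\xi_a^{(2)}\Big)+\sum_a\widehat{\mathbb E}\frac{\{\widehat\xi_a^{(1)}-f_a(X)\}^2}{\pi_a(X)}\tag{2}$$

subject to

$$\|\widehat J\beta\|\le n^{-1/4},\qquad \sum_a\widehat{\mathbb E}\pi_a(X)\le b-L^{-1/2}.\tag{3}$$

The first constraint removes the first-order effect of estimating the ratio and the representation. Only finitely many inner products with $\beta$ appear, so the search is finite-dimensional.

### 3.2 Estimation and Source-level Uncertainty

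For $i>n_0$, draw independent counts $N_{ia}\sim\mathrm{Poisson}\{\widehat\pi_a(X_i)\}$ and make $N_{ia}$ calls $(X_i,a)$, with outputs $G_{iac}$. Set

$$T_i=Y_i-\sum_a\Big[\widehat f_a(X_i)+\frac1{\widehat\pi_a(X_i)}\sum_{c=1}^{N_{ia}}\big\{\langle\widehat\beta,\Psi_a(\widehat\theta;X_i,G_{iac})\rangle-\widehat f_a(X_i)\big\}\Big].\tag{4}$$

Let $\widehat\mu$ and $\widehat\sigma^2$ be the sample mean and variance of the $T_i$. The OSI interval is

$$\widehat C_n=\big[\widehat\mu\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt{n-n_0}\big],$$

where $z_{1-\alpha/2}$ is a quantile of the standard normal distribution function $\Phi$. If a step is undefined or would exceed the budget, OSI reports the classical interval.

*Uniform OSI* uses only data from the uniform design. It chooses $\widehat\beta$ to minimize the pilot variance of $Y-\sum_a\widehat\xi_a^{(1)}$ subject to $\|\beta\|\le L$ and $\|\widehat J\beta\|\le n^{-1/4}$. It then takes $T_i=Y_i-\sum_a\langle\widehat\beta,\Psi_a(\widehat\theta;X_i,G_{ia})\rangle$.

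## 4 Theoretical Guarantees

Theorems 1 and 2 identify the optimal interval length. Theorem 3 compares it with MaSI, and Theorem 4 evaluates it. Assumption A is in force throughout, and the proofs are in Appendices B–D.

For $\beta\in\mathcal H$, let $J\beta=\nabla_\theta\langle\beta,M(\theta_0)\rangle$ and

$$\xi_a=\langle\beta,\Psi_a(\theta_0;X,G_a)\rangle,\qquad \kappa_\beta=\sum_a\mathbb E(\xi_a\mid X),\qquad \sigma_{\beta,a}^2=\mathrm{Var}(\xi_a\mid X).$$

Define

$$U_{\rm u}(\beta)=\mathrm{Var}(Y-\kappa_\beta)+\sum_a\mathbb E\sigma_{\beta,a}^2,\qquad U_b(\beta)=\mathrm{Var}(Y-\kappa_\beta)+\frac1b\Big(\sum_a\mathbb E\sigma_{\beta,a}\Big)^2,$$

$$V_{\rm u}=\inf_{J\beta=0}U_{\rm u}(\beta),\qquad V_b=\inf_{J\beta=0}U_b(\beta).\tag{5}$$

Below, $(U,V)$ denotes $(U_{\rm u},V_{\rm u})$ for the uniform design and $(U_b,V_b)$ for budget $b\in(0,\infty]$. Theorems 1 and 2 assume $V>0$, which holds whenever $Y$ is not a function of $X$. We assume neither that $J$ has full rank nor that the infima are attained.

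### 4.1 Validity and Optimal Length

**Theorem 1 (Locally uniform Wald validity).** *Suppose Assumption B holds. For every $R$ and every sequence $(P_n,K_n)\in\mathcal N_n(R)$, the corresponding version of OSI satisfies*

$$\sqrt n\,(\widehat\mu-\mathbb E_{P_n}Y)\xrightarrow{d}N(0,V),\qquad \widehat\sigma^2\xrightarrow{p}V.$$

*Hence its coverage tends to $1-\alpha$ uniformly over $\mathcal N_n(R)$, and $\sqrt n\,\mathrm{len}(\widehat C_n)\to2z_{1-\alpha/2}\sqrt V$ in probability.*

**Theorem 2 (Lower bound over all generation strategies).** *Let $C_n$ be any intervals computed from the uniform design, or from any strategies with budget $b$. Suppose $\Pr\{\sqrt n\,\mathrm{len}(C_n)\le\ell\}\to1$ under $(P,K)$. Then*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf_{(P',K')\in\mathcal N_n(R)}\Pr\nolimits_{P',K'}(\mathbb E_{P'}Y\in C_n)\le2\Phi\Big(\frac{\ell}{2\sqrt V}\Big)-1.\tag{6}$$

*In particular, local honesty requires $\ell\ge2z_{1-\alpha/2}\sqrt V$.*

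*Suppose further that the budget is finite, the model is (F) with $A=m=1$, and $\phi$ is bounded and includes the constant $1$. Let $Q$ be the law of a generated text. If $K(x,\cdot)\ge\delta Q$ for all $x$ and some $\delta>0$, then (6) holds with the infimum restricted to exactly calibrated pairs.*

The last condition holds on a finite text space with positive generation probabilities. Since OSI calls the generator only on real sources, the two theorems show that rewriting earlier rewrites brings no further first-order gain.

### 4.2 Comparison with MaSI

In (F) or (L), write $Z=z_{\theta_0}(X)$ and $h^\dagger(z)=\mathbb E(Y\mid Z=z)$. MaSI's Theorem 3 gives it the influence function $Y-\mu-D_{\theta_0}h^\dagger$. Let $V_{\rm M}$ be the variance of this function. Under MaSI's covariance control, $V_{\rm M}=\sigma_P^2+\sigma_Q^2$. The first-order population counterpart of its calibration-rate requirement is

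$$\nabla_\theta\,\mathbb ED_\theta h^\dagger\big|_{\theta=\theta_0}=0.\tag{7}$$

For a free intercept, the corresponding component of (7) reads $\mu=0$.

**Theorem 3 (Dominance).**

*(a) Always, $V_A\le V_{\rm u}\le\mathrm{Var}(Y)$.*

*(b) Suppose $h^\dagger$ is bounded, and in (L) suppose it extends to a bounded function on $\mathbb R^d$ with bounded continuous gradient. If (7) holds, then $V_{\rm u}\le V_{\rm M}$.*

*(c) Whether or not (7) holds, if MaSI's variance estimate converges in probability to a constant below $V_{\rm u}$, its interval is not locally honest.*

### 4.3 The Value of Generated Text

In (F), let $Z'$ be the coordinate of an evaluation text chosen uniformly from those of the source $X$. Let $L_2^0(P)$ denote the centered square-integrable functions of $(X,Y)$, and set

$$\mathcal U=\big\{u\in L_2^0(P):\ \mathbb E(u\mid Z=\cdot)-\mathbb E(u\mid Z'=\cdot)\in\mathrm{span}(\phi)\ \ P_Z\text{-a.e.}\big\}.$$

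**Theorem 4 (Gain criterion and spectral formula).** *Consider model (F).*

*(a) As $b\uparrow\infty$, $V_b\downarrow V_\infty=\|\mathrm{Proj}_{\mathcal U}(Y-\mu)\|_2^2$. For the uniform design and for every budget, $V<\mathrm{Var}(Y)$ if and only if $Y-\mu\notin\mathcal U$.*

*(b) Suppose $p=0$ and, given $X$, the $m$ evaluation coordinates are independent draws from $K_Z(Z,\cdot)$, where $K_Z$ is reversible with respect to $P_Z$. Let $\nu$ be the spectral measure of $h^\dagger-\mu$ for $K_Z$. Then*

$$V_{\rm u}=\mathbb E\,\mathrm{Var}(Y\mid Z)+\int\frac{1+\lambda}{1+\lambda+m(1-\lambda)}\,d\nu(\lambda),$$

$$V_{\rm M}-V_{\rm u}=\int\frac{(1-\lambda)\{1-(m-1)\lambda\}^2}{m\{1+\lambda+m(1-\lambda)\}}\,d\nu(\lambda).$$

With $m'n$ real unlabeled texts, the explained variance is multiplied by $1/(1+m')$ (Zhang et al., 2019). At eigenvalue $\lambda$, one generated text is therefore worth $(1-\lambda)/(1+\lambda)$ real unlabeled texts. MaSI attains this value only at $\lambda=1$ and $\lambda=1/(m-1)$.

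## 5 Analytic Comparisons

All numbers below are asymptotic values computed from the formulas above.

### 5.1 Unbounded Gains from Correction and Allocation

Let $X=Z\in\mathbb R^2$ equal $0$ with probability $1-q$, and otherwise be uniform on $\{\pm1\}^2$. Let $Y=Z_1Z_2/\sqrt q+\varepsilon$, with independent centered noise of variance $\sigma^2>0$. Each call returns one text. At $0$ it returns $0$. At a corner it copies the input with probability $\lambda$, and otherwise draws a uniform corner.

Take $\phi=(1,z)$, so that $\theta_0=0$. Bounded overlap, covariance control, and (7) all hold.

On these five points, $Jg=0$ means $g=t\,h^\dagger+t'(\mathbf 1\{z\ne0\}-q)$, and the second term contributes nothing to (1). Therefore

$$U_b(g)=\sigma^2+\{1-t(1-\lambda)\}^2+t^2q(1-\lambda^2)/b .$$

The formula for $U_{\rm u}$ has $1/m$ in place of $q/b$, and MaSI corresponds to $t=1$ in it. Minimizing over $t$ gives Table 1.

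Table 1: Variances with $m$ generated texts per source. Width ratios are relative to Classical, at $\lambda=0.7$, $m=10$, $q=0.2$, and $\sigma^2=0.1$.

| Method | Variance minus $\sigma^2$ | Width ratio |
|---|---|---|
| Classical | $1$ | 1.000 |
| MaSI | $\lambda^2+(1-\lambda^2)/m$ | 0.763 |
| Uniform OSI | $(1+\lambda)/\{1+\lambda+m(1-\lambda)\}$ | 0.648 |
| OSI, $b=m$ | $(1+\lambda)/\{1+\lambda+m(1-\lambda)/q\}$ | 0.428 |

Fix $\lambda\in(0,1)$ and take $q=1/m$ and $\sigma^2=1/m^2$. The last three variances then have orders $1$, $1/m$, and $1/m^2$. By Theorem 2, OSI thus improves by an unbounded factor on every locally honest method that uses the uniform design.

### 5.2 The Linear Gaussian Design

Consider MaSI's linear simulation with known content coordinates, no embedding noise, $m=10$, and retention $0.7$. The function $h^\dagger-\mu$ is an eigenfunction with $\lambda=0.7$ and variance $1.824$, and the noise variance is $0.16$. If $w\equiv1$ is known, the width ratio is $0.760$ for MaSI and $0.643$ for uniform OSI.

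If instead the ratio is only known to be log-linear in $(1,z)$, generation cannot help. Both $\mathbb E(Y\mid Z)$ and $\mathbb E(Y\mid Z')$ are affine, so Theorem 4(a) gives $V=\mathrm{Var}(Y)$ at every budget. By (6), a nominal 90% interval with width ratio $0.760$ then has local worst-case coverage at most $0.79$, even if it covers correctly at $w\equiv1$.

## 6 Conclusion and Discussion

Formula (5) gives the exact first-order value of a generation budget. OSI attains it by learning the correction and the allocation together, and it enforces the orthogonality that MaSI assumes.

The results are asymptotic and concern a finite prompt menu, and we report no experiments. Our hypotheses are not a subset of MaSI's. We require a fixed finite-dimensional calibration model, fourth moments, and a preliminary rate faster than $n^{-1/4}$. In general, the lower bound permits the calibration error $n^{-2/3}$ that Theorem 1 also tolerates; we prove its exactly calibrated form only under the additional conditions of Theorem 2. Finally, calibration is a substantive assumption. As Section 5.2 shows, the choice of ratio family can decide whether any gain exists.

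## A Notation, Model Verification, and Proof Roadmap

Unmarked expectations and $L_q$ norms refer to $(P,K)$. Appendix B proves the upper bound, Appendix C the lower bound, and Appendix D the comparisons. We use the following published facts.

- The space $\mathcal H_0$ is uniformly dense in $C_0(\mathbb R^d)$ (Sriperumbudur et al., 2011). Hence it separates finite signed measures and is dense in $L_2$ of every finite measure. By its Fourier description, it contains every continuous $L_2$ function with compactly supported Fourier transform.
- If a martingale difference array satisfies the conditional Lindeberg condition and its summed conditional variances converge in probability to a constant $I$, its sum converges in law to $N(0,I)$ (Hall & Heyde, 1980, Section 3.2).

**Proposition A.1 (Primitive conditions for learned coordinates).** *In (L), suppose that:*

- *the $r$th and $(r+1)$th smallest eigenvalues of $\Sigma_\Delta$ differ;*
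- *the real and generated embeddings have all exponential moments;*
- *$\mathrm{Cov}\{\Pi^\dagger\psi(X)\}$ has rank $r$;*
- *the density ratio at $\Pi^\dagger$ is log-linear.*

*Then Assumptions A and B hold, with rate $k^{-1/2}$.*

*Proof.* Write the true ratio parameter as $\gamma^\dagger$, with slope in the range of $\Pi^\dagger$, and put $\theta_0=(\Sigma_\Delta,\gamma^\dagger)$. The eigengap makes $\Pi(\Sigma)$ smooth near $\Sigma_\Delta$. The Gaussian feature map has bounded derivatives of each order. Thus an envelope is given by a sum of terms $C\exp(C\|\psi(\cdot)\|)$ over the texts involved, and Assumption A follows.

Estimate $\Sigma_\Delta$ by its sample mean $\widehat\Sigma$. At $\Sigma=\widehat\Sigma$, minimize over $\gamma$ the convex function

$$\widehat{\mathbb E}\Big[\log\{1+1/w_\theta(X)\}+\frac1m\sum_c\log\{1+w_\theta(\widetilde X_c)\}\Big]+\|\{I_d-\Pi(\Sigma)\}\gamma_1\|^2 .$$

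With $\phi=(1,z)$, its population gradient at $\theta_0$ is $-P_Z\{\phi/(1+w)\}+Q_Z\{\phi w/(1+w)\}=0$. Its population Hessian is positive definite, by the rank condition together with the penalty. The sample gradient at $(\widehat\Sigma,\gamma^\dagger)$ is $O_p(k^{-1/2})$, by the central limit theorem and Lipschitz dependence on $\Sigma$. The sample Hessian converges uniformly near $\theta_0$. Convexity now gives $\widehat\gamma-\gamma^\dagger=O_p(k^{-1/2})$. □

Without $\Sigma$ and the penalty, the same argument covers a correctly specified model (F) in which $\phi(Z')$ has all exponential moments and $\mathbb E\phi(Z)\phi(Z)^\top$ is nonsingular.

## B Pilot Control and Wald Coverage

We treat budget $b$ first. Let $W(\omega)$ be the population version of (2) at $\theta_0$. Repeated calls are conditionally independent, so

$$W(\omega)=\mathrm{Var}(Y-\kappa_\beta)+\sum_a\mathbb E\frac{(\xi_a-f_a)^2}{\pi_a}.\tag{B.1}$$

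Let $W_n(\omega)$ be the same expression under $(P_n,K_n)$ at the parameter $\widehat\theta$, held fixed. Choose $0<\epsilon<\min(\epsilon_0,1/4)$ and set $\rho_n=n^{-1/4-\epsilon}$.

### B.1 Optimal Allocation

**Lemma B.1.** *If $\sum_a\mathbb E\pi_a\le b$, then $W(\beta,f,\pi)\ge U_b(\beta)$. Conversely, $U_b(\beta)$ is approached by functions $f_a$ and $\pi_a>0$ that are constant on the cells of some $\mathcal P_j$ and satisfy $\sum_a\mathbb E\pi_a<b$.*

*Proof.* We have $\mathbb E\{(\xi_a-f_a)^2\mid X\}\ge\sigma_{\beta,a}^2$. The first claim follows from the Cauchy–Schwarz inequality

$$\Big(\sum_a\mathbb E\sigma_{\beta,a}\Big)^2\le\Big(\sum_a\mathbb E\pi_a\Big)\sum_a\mathbb E(\sigma_{\beta,a}^2/\pi_a).$$

For the converse with $b=\infty$, take $f=0$ and a large constant $\pi$. For $b<\infty$, put $f_a=\mathbb E(\xi_a\mid\mathcal P_j)$ and $\varsigma_a^2=\mathbb E(\xi_a^2\mid\mathcal P_j)-f_a^2$, with value zero on null cells. Martingale convergence gives $\varsigma_a^2\to\sigma_{\beta,a}^2$ in $L_1$, and hence $\mathbb E\varsigma_a\to\mathbb E\sigma_{\beta,a}$. Take

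$$\pi_a=\frac{(b-\delta)(\varsigma_a+\delta)}{\sum_{a'}\mathbb E(\varsigma_{a'}+\delta)}.$$

The sum in (B.1) is then at most $\{\sum_a\mathbb E(\varsigma_a+\delta)\}^2/(b-\delta)$. Let $j\to\infty$ and then $\delta\downarrow0$. □

### B.2 Uniform Pilot Approximation

**Lemma B.2.** *Under $(P_n,K_n)\in\mathcal N_n(R)$,*

$$\|\widehat\theta-\theta_0\|+\|\widehat J-J\|=O_p(\rho_n),\qquad \sup_{\mathcal R_n}\big(|\widehat W-W|+|W_n-W|\big)=o_p(1).$$

*Moreover, $\widehat{\mathbb E}\pi_a$ and $\mathbb E_{P_n}\pi_a$ both equal $\mathbb E\pi_a+o_p(1/L)$, uniformly over $\mathcal R_n$.*

*Proof.* Let $\varrho$ be the density ratio of one pilot source and its calls under $(P_n,K_n)$ relative to $(P,K)$. It is a product of $1+2A$ factors, each at most $2$ and within $\sqrt{R/n}$ of $1$ in $L_2$. Therefore

$$\|\varrho-1\|_2=O(n^{-1/2}),\qquad\|\varrho-1\|_4=O(n^{-1/4}).\tag{B.2}$$

The $\chi^2$ divergence between the two laws of the whole pilot is $\{1+O(1/n)\}^{n_0}-1\to0$. We may thus assume that the pilot is drawn from $(P,K)$.

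Assumption B gives the rate for $\widehat\theta$. The empirical derivative at $\theta_0$ has error $O_p(n_0^{-1/2})$, and it is Lipschitz in $\theta$ with an $O_p(1)$ constant. This gives the rate for $\widehat J$.

Now expand (2). It equals the sample variance of $Y$ plus $O(L)$ terms. Each term pairs a coefficient of norm $O(L^3)$ with one mean, or a product of two means, of the variables

$$Y,\quad Y\Psi_a^{(j)},\quad\mathbf 1_B,\quad\mathbf 1_B\Psi_a^{(j)},\quad\mathbf 1_B\Psi_a^{(j)}\otimes\Psi_{a'}^{(j')}.$$

Here $B$ is a cell or all of $\mathcal X$, and the superscripts index the two calls. These Hilbert-valued variables do not depend on $\omega$. By Hölder's inequality, they and their Lipschitz constants in $\theta$ have a common envelope in $L_{4/3}$.

For independent centered Hilbert-valued variables $\eta_i$, symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_i\eta_i\Big\|^{4/3}\le C\,\mathbb E\Big(\sum_i\|\eta_i\|^2\Big)^{2/3}\le C\sum_i\mathbb E\|\eta_i\|^{4/3}.$$

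Each empirical mean at $\theta_0$ therefore has expected error $O(n_0^{-1/4})$. Replacing $\theta_0$ by $\widehat\theta$ changes the means by $O_p(\rho_n)$. By (B.2), replacing $(P,K)$ by $(P_n,K_n)$ changes them by $O(n^{-1/4})$. The total error from these terms is $O_p(L^4n_0^{-1/4})=o_p(1)$.

The sample variance of $Y$ is consistent. Also $\mathrm{Var}_{P_n}(Y)\to\mathrm{Var}(Y)$, by dominated convergence. The claim about $\pi_a$ follows from the same bounds for the means of $\mathbf 1_B$. □

### B.3 Proof of Theorem 1

*Step 1: the selected rule is asymptotically optimal.* Fix $\beta\in\ker J$ and a pair $(f,\pi)$ from the converse in Lemma B.1. This rule belongs to $\mathcal R_n$ for large $n$. By Lemma B.2, it satisfies (3) with probability tending to one. Comparing it with $\widehat\omega$ gives $W(\widehat\omega)\le V_b+o_p(1)$.

In the other direction,

$$\|J\widehat\beta\|\le n^{-1/4}+L\|\widehat J-J\|=O_p(n^{-1/4}).\tag{B.3}$$

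Because $J$ has finite rank, $\widehat\beta$ is within $O_p(n^{-1/4})$ of $\ker J$. The function $\sqrt{U_b}$ is a continuous seminorm of a continuous affine function of $\beta$, so it is Lipschitz. Moreover, $\sum_a\mathbb E\widehat\pi_a\le b$ with probability tending to one. Lemma B.1 now gives $W(\widehat\omega)\ge V_b-o_p(1)$. Hence $W_n(\widehat\omega)\to V_b$ in probability.

*Step 2: the budget is respected.* Suppose $b<\infty$. Given the pilot, the total number of planned calls has mean at most

$$2An_0+n\{b-L^{-1/2}+o_p(1/L)\}$$

and variance $O(nL^2)$. By Chebyshev's inequality, it exceeds $bn$ with probability tending to zero. We may therefore analyze (4) without the cap.

*Step 3: the bias is negligible.* Let $M_n$ be $M$ computed under $(P_n,K_n)$. Given the pilot, the $T_i$ are i.i.d. The mean and variance formulas for a compound Poisson sum show that they have mean $\mathbb E_{P_n}Y-\langle\widehat\beta,M_n(\widehat\theta)\rangle$ and variance $W_n(\widehat\omega)$.

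Let $\theta_n$ be the parameter in condition 3 of $\mathcal N_n(R)$. The second derivative of $M_n$ is bounded near $\theta_0$. By (B.2), its first derivative at $\theta_0$ is within $O(n^{-1/2})$ of $\dot M(\theta_0)$. Taylor expansion gives

$$M_n(\widehat\theta)=M_n(\theta_n)+\dot M(\theta_0)(\widehat\theta-\theta_n)+O_p(\rho_n^2).$$

Together with (B.3), this yields

$$|\langle\widehat\beta,M_n(\widehat\theta)\rangle|\le Ln^{-2/3}+O_p(n^{-1/4}\rho_n+L\rho_n^2)=o_p(n^{-1/2}).$$

*Step 4: normality and studentization.* Restrict to pilot events of probability tending to one on which the preceding convergences hold uniformly. Write $T_i=Y_i-H_i$. The bounds defining $\mathcal R_n$ give

$$|H_i|\le AL+L^2\sum_a\sum_{c\le N_{ia}}\{F_a(X_i,G_{iac})+1\}.$$

Since the Poisson means are at most $L$, the conditional fourth moment of $H_i$ is $O(L^{12})$. For each $\delta>0$,

$$T_i^2\mathbf 1\{|T_i|>\delta\sqrt n\}\le4Y_i^2\mathbf 1\{|Y_i|>\delta\sqrt n/2\}+\frac{16H_i^4}{\delta^2n}.$$

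The conditional expectation of the right side tends to zero, because $P_n\le2P$. Lindeberg's theorem, Steps 1 and 3, and $n_0/n\to0$ give the normal limit.

The same bound shows that truncating $T_i$ at $\delta\sqrt n$ changes the average of $T_i^2$ by $o(1)$ in conditional mean. The truncated average has variance $O(\delta^2)$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\widehat\sigma^2\to V_b$ in probability. The sequence $(P_n,K_n)$ was arbitrary, so coverage converges uniformly.

For uniform OSI, the population criterion is $\mathrm{Var}(Y-\sum_a\xi_a)=U_{\rm u}(\beta)$. Its expansion involves the variables listed in Lemma B.2. Steps 1, 3, and 4 therefore apply with $f$ and $\pi$ deleted. □

## C Least Favorable Perturbations and the Lower Bound

### C.1 Dual Scores

**Lemma C.1.** *There exist $u\in L_2^0(P)$, $v\in\mathbb R^p$, and square-integrable functions $s_a(x,G)$, centered under every $K_a(x,\cdot)$, such that*

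$$\mathbb E(uY)=1,\qquad\sum_a\mathbb E\{(u+s_a)\Psi_a(\theta_0)\}+\dot M(\theta_0)v=0.\tag{C.1}$$

*With $\iota_a(x)=\int s_a(x,G)^2K_a(x,dG)$, they satisfy the following bounds.*

- *For the uniform design, $\|u\|_2^2+\sum_a\mathbb E\iota_a(X)\le1/V$.*
- *For $b<\infty$, $\|u\|_2^2+b\sup_{x,a}\iota_a(x)\le1/V$.*
- *For $b=\infty$, $s_a=0$ and $\|u\|_2^2\le1/V$.*

*Proof.* Let $\mathcal E$ be the Hilbert space of tuples $(y,e_1,\dots,e_A)$, where $y\in L_2^0(P)$ and $e_a(X,G_a)$ is square-integrable with $\mathbb E(e_a\mid X)=0$. For the uniform design, let $N$ be its Hilbert norm. For budget $b$, let $N$ be the continuous seminorm

$$N(y,e)^2=\|y\|_2^2+\frac1b\Big[\sum_a\mathbb E\sqrt{\mathbb E(e_a^2\mid X)}\Big]^2.$$

Since $M(\theta_0)=0$, the tuples $(\kappa_\beta,\{\xi_a-\mathbb E(\xi_a\mid X)\}_a)$ with $J\beta=0$ form a subspace of $\mathcal E$. By (5), its $N$-distance from $(Y-\mu,0)$ is $\sqrt V$.

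The Hahn–Banach theorem gives a linear functional $\Lambda$ that vanishes on this subspace, equals $1$ at $(Y-\mu,0)$, and satisfies $|\Lambda|\le N/\sqrt V$. By Riesz representation,

$$\Lambda(y,e)=\mathbb E(uy)+\sum_a\mathbb E(s_ae_a)$$

for some $(u,s)\in\mathcal E$. In particular, $\mathbb E(uY)=1$.

Because $G_a$ is independent of $Y$ given $X$, the functional $\beta\mapsto\sum_a\mathbb E\{(u+s_a)\xi_a\}$ equals $\Lambda$ evaluated at the tuple of $\beta$. It vanishes on $\ker J$, so it equals $-v^\top J\beta$ for some $v$. This proves (C.1).

For the uniform design, evaluate $\Lambda$ at $(u,s)$. For any budget, evaluation at $(u,0)$ gives $\|u\|_2^2\le1/V$. For $b=\infty$, evaluation at $(0,s)$ gives $s=0$.

For $b<\infty$, suppose $B=\{\iota_a>c^2\}$ has positive probability for some $a$ and some $c>0$. Take $y=u$ and

$$e_a=\frac{bc\,\mathbf 1_B\,s_a}{P(B)\sqrt{\iota_a}},$$

with the other components zero. Then $N^2=\|u\|_2^2+bc^2$ and $\Lambda\ge N^2$. Hence $\|u\|_2^2+bc^2\le1/V$. This proves the bound with an essential supremum. Setting $s_a(x,\cdot)=0$ on a null set of inputs makes the bound and the centering hold for every $x$. □

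### C.2 Calibrated Alternatives

Let $\tau=n^{2/5}$. Define $u_n$ by centering $u\mathbf 1\{|u|\le\tau\}$. Define $s_{a,n}$ by centering $s_a\mathbf 1\{|s_a|\le\tau\}$ under each $K_a(x,\cdot)$. These operations do not increase the respective second moments. For fixed $h\in\mathbb R$ and $t=h/\sqrt n$, set

$$dP_h=(1+tu_n)\,dP,\qquad dK_{a,h}=(1+ts_{a,n})\,dK_a,\qquad\theta_h=\theta_0+tv.$$

**Lemma C.2.** *For some $R$ depending on $h$, $(P_h,K_h)\in\mathcal N_n(R)$ for all large $n$. Its outcome mean is $\mu_h=\mu+\{h+o(1)\}/\sqrt n$.*

*Proof.* The density ratios are $1+O(n^{-1/10})$ uniformly, and the required $\chi^2$ divergences are $O(1/n)$. The formula for $\mu_h$ follows from $\mathbb E(u_nY)\to1$.

For calibration, observe that

$$\|u-u_n\|_{4/3}\le2(\tau^{-2/3}\mathbb Eu^2)^{3/4}=O(\tau^{-1/2}).$$

The same bound holds for $s_a-s_{a,n}$, and $\|s_{a,n}\|_4=O(\tau^{1/2})$. Now expand

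$$\sum_a\mathbb E\{(1+tu_n)(1+ts_{a,n})\Psi_a(\theta_h)\}.$$

The constant term is $M(\theta_0)=0$. By (C.1) and Hölder's inequality with $F_a\in L_4$, the linear term is $O(|t|\tau^{-1/2})$. The term containing $u_ns_{a,n}$ has norm at most

$$t^2\sum_a\|u_n\|_2\|s_{a,n}\|_4\|F_a\|_4=O(t^2\tau^{1/2}).$$

The Taylor remainders are $O(t^2)$. The total is $O(n^{-7/10})=o(n^{-2/3})$. □

### C.3 Likelihood Expansion under Arbitrary Strategies

**Lemma C.3.** *Let $I=1/V$. The data can be supplemented with additional observations so that the likelihood ratio of $(P_h,K_h)$ to $(P,K)$ satisfies, under $(P,K)$,*

$$\mathcal L_{h,n}=\exp\{hS_n-h^2I/2+o_p(1)\},\qquad S_n\xrightarrow{d}N(0,I),$$

*where $S_n$ does not depend on $h$.*

*Proof.* The rules for choosing calls cancel from the likelihood ratio, which is therefore $\prod_j(1+h\eta_j)$. The increments $\eta_j$ are first the values $u_n(X_i,Y_i)/\sqrt n$, and then the values $s_{a,n}/\sqrt n$ at the successive calls. Unused calls contribute zero, and for $b=\infty$ the calls can be omitted. The increments are martingale differences with $|\eta_j|\le2n^{-1/10}$.

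Let $I_n$ be the sum of their conditional variances. For a budgeted strategy, Lemma C.1 gives $I_n\le I$ whichever inputs are queried. For the uniform design, it gives $\mathbb EI_n\le I$ and, by the law of large numbers, $I_n\le I+o_p(1)$. In both cases,

$$\mathbb E\Big(\sum_j\eta_j^2-I_n\Big)^2\le\sum_j\mathbb E\eta_j^4\le4n^{-1/5}I,\qquad\sum_j\mathbb E|\eta_j|^3\le2n^{-1/10}I.$$

The log likelihood ratio is thus $h\sum_j\eta_j-h^2I_n/2+o_p(1)$.

Following Armstrong (2026), put $\Delta=(I-I_n)_+$ and append $n$ conditionally independent observations $E_l\sim N(h\sqrt{\Delta/n},1)$. Define

$$S_n=\sum_j\eta_j+\sqrt{\Delta/n}\sum_{l=1}^nE_l.$$

The new log likelihood ratio is $hS_n-h^2(I_n+\Delta)/2+o_p(1)$, and $I_n+\Delta\to I$ in probability. The conditional Lindeberg condition holds because the $\eta_j$ are uniformly small and $\Delta\le I$. The martingale central limit theorem completes the proof. □

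### C.4 Proof of Theorem 2

*General bound.* Fix $\ell'>\ell$ and an integer $k\ge2$, and put $h_j=j\ell'$ for $j=1,\dots,k$. Let $B_n=\{\sqrt n\,\mathrm{len}(C_n)\le\ell\}$. By Lemma C.2, for large $n$ the interval contains at most one $\mu_{h_j}$ on $B_n$. Therefore

$$\sum_{j=1}^k\Pr\nolimits_{h_j}(\mu_{h_j}\in C_n)\le\mathbb E\max_j\mathcal L_{h_j,n}+\sum_j\mathbb E(\mathcal L_{h_j,n}\mathbf 1_{B_n^c}).$$

Each likelihood ratio is nonnegative, has mean one, and converges in law to a variable of mean one. It is therefore uniformly integrable, and the last sum vanishes.

By Lemma C.3, the first term converges to the integral of the maximum of $k$ unit-variance normal densities with centers spaced $\ell'\sqrt I$ apart. Splitting the line at the midpoints shows that this integral equals

$$1+(k-1)\{2\Phi(\ell'\sqrt I/2)-1\}.$$

All $k$ alternatives lie in $\mathcal N_n(R)$ for sufficiently large $R$ and $n$. Divide by $k$, let $k\to\infty$, and then let $\ell'\downarrow\ell$. This proves (6).

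*Exact calibration.* Under the additional conditions, we replace each alternative with an exactly calibrated one that has the same mean and is asymptotically indistinguishable from it.

Put $\bar u=\mathbb E(u\mid Z=\cdot)$ and $\tilde u=\mathbb E(u+s\mid Z'=\cdot)$. Pairing (C.1) with $g\in\mathcal H_0$ gives $P_Z\{g(\bar u-\tilde u-v^\top\phi)\}=0$. Hence $\bar u-\tilde u=v^\top\phi$ almost everywhere.

Let $\bar u_n=\mathbb E(u_n\mid Z=\cdot)$, and define

$$\zeta(z)=c_n\{1+t\bar u_n(z)\}e^{-tv^\top\phi(z)}-\mathbb E\{(1+tu_n)(1+ts_n)\mid Z'=z\},$$

where $c_n$ is chosen so that $Q_Z\zeta=0$.

Consider first this expression with $c_n$ replaced by $1$. The ratio $w$ is bounded above and below, and $u_n\to u$ and $s_n\to s$ in $L_2$. Its linear term is therefore $o(|t|)$ in $L_2(Q_Z)$. The remaining terms are $O(t^2\tau)=o(|t|)$ in that norm, and the whole expression is uniformly $o(1)$. Consequently,

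$$c_n=1+o(n^{-1/2}),\qquad\|\zeta\|_{L_2(Q_Z)}=o(n^{-1/2}),\qquad\|\zeta\|_\infty=o(1).$$

Set

$$K'_h(x,dx')=K_h(x,dx')+\zeta\{z(x')\}\,Q(dx').$$

Since $dQ/dK(x,\cdot)\le1/\delta$, this is a probability kernel with density $1+o(1)$ relative to $K$. Under $(P_h,K_h')$, the generated coordinate law is $c_n(1+t\bar u_n)e^{-tv^\top\phi}Q_Z$. The real coordinate law is $(1+t\bar u_n)P_Z$. Their ratio is exactly $w_{\theta_h}/c_n$, which belongs to the model because $\phi$ includes a constant.

Finally,

$$\sup_x\chi^2\{K_h'(x,\cdot),K_h(x,\cdot)\}\le2\delta^{-1}\|\zeta\|_{L_2(Q_Z)}^2=o(1/n).$$

Thus $(P_h,K_h')\in\mathcal N_n(R)$ after enlarging $R$. There are $O(n)$ calls, so the chain rule for relative entropy shows that replacing $K_h$ by $K_h'$ changes the law of the data by $o(1)$ in total variation. The coverage bound is unchanged. □

## D Dominance and the Value of Generated Text

### D.1 Proof of Theorem 3

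For (a), Cauchy–Schwarz gives $U_A\le U_{\rm u}$, and $U_{\rm u}(0)=\mathrm{Var}(Y)$. Part (c) follows from Theorem 2.

For (b), we construct $g_j\in\mathcal H_0$ such that

$$D_{\theta_0}g_j\to D_{\theta_0}h^\dagger\ \text{in }L_2,\qquad Jg_j\to\nabla_\theta\mathbb ED_\theta h^\dagger\big|_{\theta_0}=0.\tag{D.1}$$

In (F), approximate $h^\dagger$ in $L_2$ of the finite measure $P_Z+w^2(1+\|\phi\|^2)Q_Z$.

In (L), multiply $h^\dagger$ by expanding smooth cutoffs. Then convolve with sufficiently concentrated Schwartz approximate identities whose Fourier transforms have compact support. The resulting functions belong to $\mathcal H_0$. They and their gradients are uniformly bounded and converge pointwise to $h^\dagger$ and its gradient. Dominated convergence gives (D.1).

Let $g_j^0$ be the projection of $g_j$ onto $\ker J$, with any matrix component of $g_j$ taken to be zero. Since $J$ has finite rank, $\|g_j-g_j^0\|\le C\|Jg_j\|\to0$. Therefore

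$$V_{\rm u}\le\lim_jU_{\rm u}(g_j^0)=\mathrm{Var}(Y-D_{\theta_0}h^\dagger)=V_{\rm M}.\qquad\square$$

### D.2 Proof of Theorem 4

*(a)* Calibration gives $Jg=-P_Z(g\phi)$. For $u\in L_2^0(P)$, it also gives

$$\mathbb E(u\kappa_g)=\mathbb E(uD_{\theta_0}g)=P_Z\big[g\{\mathbb E(u\mid Z=\cdot)-\mathbb E(u\mid Z'=\cdot)\}\big].$$

The difference in braces is $P_Z$-integrable, because $u$ and $w(Z')$ are square-integrable. This functional of $g$ vanishes on $\ker J$ exactly when it equals $P_Z(g\,v^\top\phi)$ for some $v$. Since $\mathcal H_0$ separates finite signed measures, this happens exactly when $u\in\mathcal U$.

Thus $\mathcal U$ is the orthogonal complement of $\{\kappa_g:Jg=0\}$ in $L_2^0(P)$, which proves the formula for $V_\infty$. Exchanging the infima over $b$ and $g$ gives $V_b\downarrow V_\infty$.

If $Y-\mu\in\mathcal U$, then $V\ge V_\infty=\mathrm{Var}(Y)$. Otherwise some $g\in\ker J$ has $\mathrm{Cov}(Y,\kappa_g)>0$. For small $t>0$,

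$$U(tg)=\mathrm{Var}(Y)-2t\,\mathrm{Cov}(Y,\kappa_g)+O(t^2)<\mathrm{Var}(Y).$$

*(b)* Write $h_0=h^\dagger-\mu$. With norms in $L_2(P_Z)$,

$$U_{\rm u}(g)=\mathbb E\,\mathrm{Var}(Y\mid Z)+\|h_0-(1-K_Z)g\|^2+\frac{\|g\|^2-\|K_Zg\|^2}{m}.$$

This convex quadratic is continuous on $L_2(P_Z)$, in which $\mathcal H_0$ is dense. Its normal equation is

$$\{(1-K_Z)^2+(1-K_Z^2)/m\}g=(1-K_Z)h_0.$$

A solution is $g=m\{1+K_Z+m(1-K_Z)\}^{-1}h_0$. The inverse is bounded, since $1+\lambda+m(1-\lambda)\ge2$ on $[-1,1]$. Substituting this solution and applying the spectral theorem gives the formula for $V_{\rm u}$.

Taking $g=h_0$ instead gives

$$V_{\rm M}=\mathbb E\,\mathrm{Var}(Y\mid Z)+\int\Big\{\lambda^2+\frac{1-\lambda^2}{m}\Big\}\,d\nu(\lambda).$$

Subtracting the two expressions completes the proof. □
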